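# How Many Auxiliary Variables Should a Slice Sampler Use?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A density written as a product of $k$ factors can be slice sampled with one auxiliary variable per factor. Neal (2000) argued that many such variables slow the chain down, and based his methods on just one. This paper finds the best number, up to a constant factor, for a class of well-conditioned log-concave distributions on $\mathbb R^d$. Each update samples exactly from the part of the slice lying in a random $m$-dimensional plane through the current point. In the main application, the prior is flat and the factors are the likelihoods of $k$ equal groups of i.i.d. observations. Each observation has a uniformly well-conditioned concave log likelihood, and a non-degenerate score satisfying a logarithmic Sobolev inequality. With any prescribed probability less than one, the relaxation time is then within constant factors of $(d/m)(m/k+k/m)$. The constants do not depend on $d$, $k$, $m$, or the sample size. The number of auxiliary variables should therefore match the number of dimensions updated at once. For full-dimensional updates, using about $d$ of them rather than one reduces the relaxation time from order $d$ to order one. These results count updates, not the computation needed to perform them.

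## 1 Introduction

A posterior density can usually be factored in many ways. We might treat the whole likelihood as one factor, give each observation its own, or divide the observations into groups. Each choice defines a slice sampler, in which a height is drawn under every factor, and the state then moves within the region where all the factors exceed their heights. These samplers have the same equilibrium distribution, but may explore it at very different speeds.

Neal (2000, Section 3) compared the two extremes for the mean of $n$ univariate Gaussian observations. He estimated that one auxiliary variable per observation leads to a convergence time of order $n$, and went on to use a single auxiliary variable for both univariate and multivariate updates. In this view, extra auxiliary variables make the slice easier to compute at the expense of slower convergence. The question asked here is whether they can instead make convergence faster, and if so, how many there should be.

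The answer depends on the dimension, $m$, of the plane in which the state is allowed to move. Suppose that sampling within this plane is exact, and that the factors are smooth, log-concave, and differ from each other as the likelihoods of independent groups of data do. (The precise conditions are in Section 3.) The relaxation time in $d$ dimensions, with $k$ auxiliary variables, is then of order
$$
\frac dm\left(\frac mk+\frac km\right).
$$
At least $d/m$ would be needed even if we could sample directly from the target distribution restricted to the plane. The second factor is the price of slicing, and it is bounded exactly when $k$ is of order $m$. Neal's choice is thus of the right order for univariate updates, but loses a factor of order $d$ when all variables are updated together.

Section 2 reviews earlier work, and Section 3 defines the sampler and states the theorem. Section 4 proves the lower bound. Its main ingredient is a limit on how far one update can move, which holds for any number of positive log-concave factors. Section 5 proves the matching upper bound. Section 6 applies the theorem to grouped data, and shows how to construct suitable factors for any well-conditioned log-concave density. Limitations are discussed in Section 7.

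## 2 Earlier work on convergence of slice samplers

Samplers with one uniform auxiliary variable per factor were formulated by Edwards and Sokal (1988), and developed for Bayesian models by Damien, Wakefield, and Walker (1999). Roberts and Rosenthal (1999) and Mira and Tierney (2002) gave conditions for their geometric and uniform ergodicity. Those results do not determine how the rate depends on the number of factors.

More is known for one auxiliary variable. Natarovskii, Rudolf, and Sprungk (2021) proved that the spectral gap is at least $1/(d+1)$ for a class that includes rotationally symmetric log-concave densities. For well-conditioned log-concave densities, a bound of this order also follows from comparison with the Metropolis algorithm (Rudolf and Ullrich 2018; Andrieu, Lee, Power, and Wang 2024). The obstacle to doing better is that the log density changes by only about one in each update, as Thompson and Neal (2010) point out. The case $k=1$ of the theorem below is therefore essentially known.

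Polar slice sampling (Roberts and Rosenthal 2002) avoids this obstacle by changing the reference measure. Rudolf and Schär (2024, 2026) proved dimension-free spectral gaps for it, and for an implementable variant, assuming rotational symmetry. The dimension-free gap obtained here requires no symmetry, and the distribution on each slice remains uniform.

Two results on other samplers provide useful comparisons. Ascolani, Lavenant, and Zanella (2024) showed that exact sampling in random $m$-dimensional planes converges on a time scale of order $d/m$ for well-conditioned log-concave targets. Ascolani and Zanella (2025) found that data augmentation for probit regression can have a dimension-free rate when the numbers of observations and parameters are comparable. To my knowledge, matching bounds as a function of the number of slice variables have not been published. The sources of the techniques used below are noted where they arise.

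## 3 Slice sampling with $k$ auxiliary variables

### 3.1 The update and its relaxation time

Let $\pi$ have density proportional to $e^{-V}$ on $\mathbb R^d$, where $V=V_1+\cdots+V_k$, and fix $m$ with $1\le m\le d$. Working with minus the logs of the heights, an update from $x_0$ has three steps:

*a)* Set $t_j=V_j(x_0)+e_j$, where $e_1,\dots,e_k$ are independent exponential variables with mean one. These define the slice $S_t=\{x: V_j(x)<t_j\text{ for all }j\}$.

*b)* Independently choose a linear subspace, $H$, of dimension $m$, uniformly at random.

*c)* Draw $x_1$ uniformly from $S_t\cap(x_0+H)$.

When $m=d$, this is the usual product slice sampler. When $m=1$ and the $V_j$ are convex, the set in step (c) is an interval, from which Neal's procedures of unlimited stepping out and shrinkage sample exactly.

Write $\Pi$ for the orthogonal projection onto $H$. In equilibrium, the state and levels, $(X,T)$, have joint density proportional to $e^{-\sum t_j}\,1\{x\in S_t\}$. Step (c) therefore redraws $X$ from its conditional distribution given the $\sigma$-field $\mathcal S_H$ generated by $T$ and $X-\Pi X$. The chain is consequently reversible, with non-negative spectrum, and its Dirichlet form is
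$$
\mathcal E(f)=\tfrac12E\big[(f(X_1)-f(X_0))^2\big]=E_H\,\mathcal E_H(f),\qquad
\mathcal E_H(f)=E\big[(f(X)-E[f(X)\mid\mathcal S_H])^2\big].
$$
The *relaxation time*, or inverse spectral gap, is
$$
\tau=\sup_f\ \operatorname{Var}_\pi(f)\,/\,\mathcal E(f),
$$
where $f$ ranges over non-constant functions in $L^2(\pi)$. Each update multiplies the $\chi^2$ divergence from $\pi$ by at most $(1-1/\tau)^2$, and the supremum of the integrated autocorrelation times is $2\tau-1$.

### 3.2 The main result

A distribution satisfies the logarithmic Sobolev inequality LS($L$) if $\operatorname{Ent}(f^2)\le 2L\,E|\nabla f|^2$ for all Lipschitz $f$, where $\operatorname{Ent}(h)=E[h\log h]-Eh\,\log Eh$.

Since the factors will typically depend on data, they are regarded as random, though fixed while the chain runs. The symbol $\mathbb E$ denotes expectation over this randomness. We assume the following, for constants $\kappa,L\ge1$.

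**(A)** Almost surely, each $V_j$ is convex and twice continuously differentiable, and at every point
$$
\nabla^2V\succeq I,\qquad k\sum_{j=1}^k(\nabla^2V_j)^2\preceq\kappa^2I .
$$

**(B)** On the same probability space there are mutually independent random vectors $g_1,\dots,g_k$, each with mean zero and covariance at least $I$, and each satisfying LS($L$), such that
$$
\mathbb E\sum_{j=1}^k\int\big|\sqrt k\,\nabla V_j(x)-g_j\big|^2\,\pi(dx)\ \le\ Ld .
$$

The second inequality in (A) holds if $0\preceq\nabla^2V_j\preceq(\kappa/k)I$ for every $j$. For grouped data, $g_j$ will be the standardized score of group $j$ at the true parameter.

**Theorem.** *For every $\kappa,L\ge1$ and $\eta\in(0,1)$ there is a constant $C$ such that, for all $d$, $k$, and $m\le d$, conditions (A) and (B) imply that with probability at least $1-\eta$,*
$$
\frac1C\,\frac dm\left(\frac mk+\frac km\right)\ \le\ \tau\ \le\ C\,\frac dm\left(\frac mk+\frac km\right). \tag{1}
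$$

Some disagreement between the factors, such as (B) provides, is essential. If every $V_j$ equals $V/k$, the slice is $\{x:V(x)<V(x_0)+k\min_je_j\}$. Since $k\min_je_j$ is exponential with mean one, we recover the sampler with one auxiliary variable.

The benchmark $d/m$ mentioned in the introduction is also easy to verify. If $x_1$ is drawn directly from $\pi$ restricted to $x_0+H$, the Dirichlet forms of the $d$ coordinate functions sum to at most $E|\Pi(X-EX)|^2$. This is $m/d$ times the sum of their variances, so the relaxation time is at least $d/m$.

### 3.3 Notation and standard facts

Below, $a\lesssim b$ means that $a\le Cb$ with $C$ depending only on $\kappa$, $L$, and $\eta$. The operator and Hilbert–Schmidt norms are written $\|\cdot\|$ and $\|\cdot\|_{HS}$.

We will use these facts (see Bakry, Gentil, and Ledoux 2014, Chapter 5):

- A density proportional to $e^{-W}$ with $\nabla^2W\succeq I$ satisfies LS(1). In particular, $\pi$ does.
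- Products of distributions satisfying LS($L$) also satisfy it, and their images under $a$-Lipschitz maps satisfy LS($a^2L$).
- LS($L$) implies the Poincaré inequality $\operatorname{Var}f\le L\,E|\nabla f|^2$. For $a$-Lipschitz $f$, it also implies that $Ee^{s(f-Ef)}\le e^{La^2s^2/2}$ for all real $s$.

Applying the Poincaré inequality to the square of an $a$-Lipschitz function gives
$$
Ef^4\ \le\ (Ef^2)^2+4La^2Ef^2\ \le\ (Ef^2+2La^2)^2. \tag{2}
$$

Let $M(x)$ and $G$ be the $k\times d$ matrices with rows $\sqrt k\,\nabla V_j(x)$ and $g_j$. Define
$$
M_H=M\Pi,\qquad G_H=G\Pi,\qquad r_H(x)=\|M_H(x)-G_H\|_{HS},\qquad R_H^2=\int r_H^2\,d\pi .
$$
Condition (A) says that $k\sum_j|\nabla^2V_j\,v|^2\le\kappa^2|v|^2$ for all $v$. Hence $M$ is $\kappa$-Lipschitz in the Hilbert–Schmidt norm, $r_H$ is $\kappa$-Lipschitz, and $\nabla^2V\preceq\kappa I$. Since $E_H\Pi=(m/d)I$, condition (B) gives
$$
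\mathbb E\,E_HR_H^2\le Lm. \tag{3}
$$
Finally, if $\hat x$ is the mode of $\pi$, integration by parts shows that
$$
E|X-\hat x|^2\le E[(X-\hat x)\cdot\nabla V]=d,\qquad E|\nabla V|^2=E\operatorname{tr}\nabla^2V\le\kappa d. \tag{4}
$$

## 4 Two limits on the speed of the chain

The lower bound in (1) is the sum of two terms, $d/k$ and $dk/m^2$, which have different causes.

### 4.1 The effect of too few auxiliary variables

With few auxiliary variables, the log density changes slowly. The argument is of the type used by Li and Sokal (1989) for the Swendsen–Wang algorithm.

The variable $\sum_jT_j-k$ is $\mathcal S_H$-measurable, and differs from $V(X)$ by $\sum_j(e_j-1)$. Hence $\mathcal E(V)\le k$. To bound the variance of $V$, put the mode at the origin and let $z(x)=x\cdot\nabla V(x)-d$. Integration by parts and (4) give
$$
Ez=0,\qquad E[Vz]=d,\qquad Ez^2=d+E[X\cdot\nabla^2V\,X]\le(1+\kappa)d .
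$$
By the Cauchy–Schwarz inequality, $\operatorname{Var}_\pi V\ge d/(1+\kappa)$. Therefore
$$
\tau\ \ge\ \frac{d}{(1+\kappa)\,k}. \tag{5}
$$

### 4.2 How far one update can move

The slice allows each $V_j$ to increase by about one. However, when there are many factors, only about $m$ of this total allowance can be used.

**Proposition.** *Let $V_1,\dots,V_k$ be any real-valued convex functions with $e^{-V}$ integrable. Fix $x_0$ and $H$, and define*
$$
\rho(x)=\sum_{j=1}^k\big(V_j(x)-V_j(x_0)\big)_+ .
$$
*Then $\rho(x_1)$ is stochastically no larger than a gamma variable with shape $m$ and scale one. In particular, $E\rho(x_1)^2\le m(m+1)$.*

*Proof.* Let $Z(t)$ be the $m$-dimensional volume of $S_t\cap(x_0+H)$. This is non-decreasing in each $t_j$. It is finite, since convexity and integrability force $V(x)\to\infty$ as $|x|\to\infty$.

Let $u(x)$ be the vector with components $\max(V_j(x_0),V_j(x))$. Substituting $t=u(x)+e$, we find that the density of $x_1$ on $x_0+H$ is
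$$
\int_{t>u(x)}\frac{\exp\big(-\sum_j(t_j-V_j(x_0))\big)}{Z(t)}\,dt\ =\ e^{-\rho(x)}\,h(x),
\qquad h(x)=E\,\frac1{Z(u(x)+e)} .
$$

Consider a ray $x_0+s\theta$, $s\ge0$, where $\theta$ is a unit vector in $H$. Each term of $\rho$ is convex in $s$, non-negative, and zero at $s=0$, so it is non-decreasing. The components of $u$ are therefore non-decreasing along the ray, and $h$ is non-increasing. Given the direction $\theta$ of the move, its length has density proportional to $s^{m-1}e^{-\rho}h$.

On the part of the ray where $\rho>0$, we can write $s$ as a positive, increasing, concave function of $\rho\in(0,\infty)$. Both $s(\rho)/\rho$ and $s'(\rho)$ are then non-increasing. Given $\theta$ and the event $\rho>0$, the density of $\rho$ is proportional to
$$
\rho^{m-1}e^{-\rho}\ \times\ \big(s(\rho)/\rho\big)^{m-1}\,s'(\rho)\,h\big(x_0+s(\rho)\theta\big).
$$
This is the gamma density multiplied by a non-increasing function, which implies stochastic domination. Including the event $\rho=0$ and averaging over $\theta$ preserve the domination. ∎

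### 4.3 The effect of too many auxiliary variables

To convert the proposition into a bound on the length of a step, we show that every direction in $H$ is uphill for many factors.

Let $\theta$ be a unit vector, and let $\sigma^2\ge1$ be the variance of $g_j\cdot\theta$. By (2), the fourth moment of $g_j\cdot\theta$ is at most $5L\sigma^4$. Hölder's inequality then gives $\mathbb E|g_j\cdot\theta|\ge\sigma/\sqrt{5L}$. Since the mean is zero,
$$
\mathbb E(g_j\cdot\theta)_+\ \ge\ \gamma:=1/(5\sqrt L).
$$
Define the largest shortfall within $H$ by
$$
w_H=\sup_{\theta\in H,\ |\theta|=1}\Big(\gamma\sqrt k-k^{-1/2}\sum_j(g_j\cdot\theta)_+\Big)_+ .
$$
This is at most the supremum of the absolute value of the centred sum $k^{-1/2}\sum_j[(g_j\cdot\theta)_+-\mathbb E(g_j\cdot\theta)_+]$. Symmetrization and the contraction principle (Ledoux and Talagrand 1991, Lemma 6.3 and Theorem 4.12) allow us to insert independent random signs $s_j$, and then remove the positive parts. Each step costs a factor of two in $L^2$ norm. Thus
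$$
\mathbb E\,w_H^2\ \le\ 16\,\mathbb E\Big|k^{-1/2}\sum_js_j\Pi g_j\Big|^2\ \le\ 16Lm. \tag{6}
$$

Now let $\Delta=X_1-X_0$, which lies in $H$. By convexity and the Cauchy–Schwarz inequality,
$$
\rho(X_1)\ \ge\ \sum_j\big(\nabla V_j(X_0)\cdot\Delta\big)_+\ \ge\ \big(\gamma\sqrt k-w_H-r_H(X_0)\big)\,|\Delta| .
$$
It follows that
$$
\gamma^2k|\Delta|^2\le3\rho(X_1)^2+3w_H^2|\Delta|^2+3r_H(X_0)^2|\Delta|^2 .
$$

Fix $H$, and let $X_0$, and hence $X_1$, have distribution $\pi$. The Poincaré inequality gives $E|\Pi(X-EX)|^2\le m$, so (2) and the triangle inequality give $(E|\Delta|^4)^{1/2}\le12m$. Also by (2), $(Er_H^4)^{1/2}\le R_H^2+2\kappa^2$. Using the proposition, we obtain
$$
\gamma^2k\,E\big[|\Delta|^2\,\big|\,H\big]\ \le\ 6m^2+36m\,(w_H^2+R_H^2+2\kappa^2).
$$
By (3), (6), and Markov's inequality, $E_H[w_H^2+R_H^2]\le34Lm/\eta$ with probability at least $1-\eta/2$. On this event, $E|\Delta|^2\lesssim m^2/k$.

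On the other hand, $d=E[(X-EX)\cdot\nabla V]$, so (4) implies that $E|X-EX|^2\ge d/\kappa$. Summing the inequality $\operatorname{Var}_\pi f\le\tau\,\mathcal E(f)$ over the coordinate functions gives
$$
\tau\ \ge\ \frac{2E|X-EX|^2}{E|\Delta|^2}\ \gtrsim\ \frac{dk}{m^2}.
$$
Together with (5), this proves the lower bound in (1), with probability at least $1-\eta/2$.

## 5 Showing that these limits are attained

The constraints that most restrict movement are those with small $e_j$. In $m$ dimensions we can avoid a small multiple of $m$ of them, by moving tangentially to their boundaries. Because the $e_j$ are drawn afresh at each update, no direction is blocked very often. This section turns that idea into a bound for every function in $L^2(\pi)$.

We use duality, representing a function as the divergence of a vector field along which the sampler is free to move. Kook and Vempala (2026) used this approach for hit-and-run on convex bodies. What has to be supplied here is a field suited to the random intersection of $k$ curved constraints.

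All vector fields below are Lipschitz with compact support. For such a field, $\xi$, with Jacobian $D\xi$, define
$$
\delta\xi=\nabla V\cdot\xi-\operatorname{div}\xi,\qquad \|\xi\|_*^2=E\big[|\xi|^2+\|D\xi\|_{HS}^2\big],
$$
where the expectation is under $\pi$. For continuously differentiable $\varphi$, integration by parts gives
$$
E[\varphi\,\delta\xi]=E[\nabla\varphi\cdot\xi],\qquad
E(\delta\xi)^2=E\big[\operatorname{tr}\big((D\xi)^2\big)+\xi\cdot\nabla^2V\,\xi\big]. \tag{7}
$$
The second identity is obtained first for smooth fields, and then by mollification. We also use the standard fact that the functions $\delta\nabla u$, with $u$ compactly supported and twice continuously differentiable, are dense among the functions in $L^2(\pi)$ with mean zero (Cordero-Erausquin, Fradelizi, and Maurey 2004).

### 5.1 Setting aside the tight constraints

The exponential density jumps at zero, which obstructs integration by parts in $e_j$. We remove the jump by setting aside a few of the constraints at random.

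**Lemma 1.** *For each $\epsilon\in(0,1/2]$ there is a $p\in(0,\epsilon]$ for which the following holds. Fix $H$, and let $J$ include each of $1,\dots,k$ independently with probability $p$. For every possible $J$, let $\xi_J$ be a field with values in $H$ such that $\nabla V_j\cdot\xi_J=0$ for all $j\in J$. Put $F=E_J\,\xi_J$. Then for all $f\in L^2(\pi)$,*
$$
\big(E[f\,\delta F]\big)^2\ \le\ \mathcal E_H(f)\ E_JE\Big[\|D\xi_J\|_{HS}^2+\kappa|\xi_J|^2+\frac9{\epsilon k}\,|M_H\xi_J|^2\Big]. \tag{8}
$$

*Proof.* After drawing $e_j$, put $j$ in $J$ with probability $1-\min(1,e_j/\epsilon)^2$, independently for each $j$. The overall probability, $p$, that $j\in J$ is at most $\epsilon$, and $(e,J)$ is independent of $X$. Given $J$, the $e_j$ are independent, and those with $j\notin J$ have density
$$
q(s)=e^{-s}\min(1,s/\epsilon)^2/(1-p),\qquad s>0 .
$$
This density is Lipschitz and vanishes at zero, so $q'/q$ has mean zero under $q$. Moreover, $(q'/q)^2\le1+4s^{-2}\,1\{s<\epsilon\}$, so its second moment is at most $1+8/\epsilon\le9/\epsilon$.

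Define
$$
\psi=\delta\xi_J(X)+\sum_{j\notin J}\frac{q'(e_j)}{q(e_j)}\,\nabla V_j(X)\cdot\xi_J(X).
$$
Given $X$ and $J$, the terms in the sum are independent with mean zero. Hence $E[\psi\mid X]=\delta F(X)$. By (7), $E\psi^2$ is at most the factor multiplying $\mathcal E_H(f)$ in (8).

We next show that $E[\psi\mid\mathcal S_H]=0$. Let $\varphi$ be a smooth, compactly supported function of $(T,X-\Pi X)$. Holding $e$ and $J$ fixed, and integrating by parts in $x$, we get
$$
E[\varphi\,\delta\xi_J]=E\sum_{j\notin J}\frac{\partial\varphi}{\partial t_j}\ \nabla V_j\cdot\xi_J .
$$
No other terms appear, because $x-\Pi x$ and the $V_j$ with $j\in J$ have zero derivative along $\xi_J$. Now condition on $X$ and $J$, and integrate the $j$th term by parts in $e_j$. This replaces $\partial\varphi/\partial t_j$ by $-\varphi\,q'(e_j)/q(e_j)$, with no boundary term. Thus $E[\varphi\psi]=0$, as required.

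It follows that
$$
E[f\,\delta F]=E[f\psi]=E\big[(f-E[f\mid\mathcal S_H])\,\psi\big],
$$
and the Cauchy–Schwarz inequality gives (8). ∎

### 5.2 Moving tangentially to the constraints set aside

For a matrix $B$, let $\sigma(B)=\min_{|y|=1}|B^Ty|$, with $\sigma(B)=\infty$ if $B$ has no rows. Write $G_{H,J}$ for the rows of $G_H$ indexed by $J$. Given $\beta\ge1$, call the subspace $H$ *good* if

1. $R_H^2\le\beta m$;
2. $\|G_H\|^2\le\beta(k+m)$;
3. when $J$ includes each index independently with probability $m/(\beta(k+m))$, the probability that $\sigma(G_{H,J})^2\ge m/\beta$ is at least $3/4$.

Deleting rows cannot reduce $\sigma$, so the third property also holds for any smaller inclusion probability. The value of $\beta$ will be chosen in Section 5.3, as a function of $L$ and $\eta$ only. Put $\lambda=m/k+k/m$.

**Lemma 2.** *If $H$ is good, then for every field $F$ with values in $H$, and every $f\in L^2(\pi)$,*
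$$
\big(E[f\,\delta F]\big)^2\ \lesssim\ \lambda\,\mathcal E_H(f)\,\|F\|_*^2. \tag{9}
$$

*Proof.* Write $r=r_H$ and $R=\sqrt{\beta m}$. Let $\chi$ equal one on $[0,2]$, equal zero on $[3,\infty)$, and be linear in between. Split $F$ into a central part, $F_1=\chi(r/R)F$, and an outer part, $F_2=F-F_1$. Since $r/R$ is $\kappa$-Lipschitz, $\|F_i\|_*\lesssim\|F\|_*$. It suffices to prove (9) for each part.

*The outer part.* Apply Lemma 1 with $\epsilon=1/(2k)$, for which $P(J=\emptyset)\ge1/2$. Take $\xi_\emptyset=F_2/P(J=\emptyset)$, and $\xi_J=0$ for other $J$. The factor multiplying $\mathcal E_H(f)$ in (8) is then at most a constant times $\|F_2\|_*^2+E|M_HF_2|^2$.

Wherever $F_2\ne0$, we have $r\ge2R\ge2Er$, and so
$$
\|M_H\|^2\ \le\ 2\beta(k+m)+2r^2\ \lesssim\ \lambda r^2\ \le\ 4\lambda\,(r-Er)^2 .
$$
Let $\phi=(r-Er)^2/(4\kappa^2)$. The sub-Gaussian bound in Section 3.3 implies that $Ee^\phi\le\sqrt2$. The variational inequality for entropy, followed by LS(1) applied to $|F_2|$, gives
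$$
E\big[\phi\,|F_2|^2\big]\ \le\ \operatorname{Ent}(|F_2|^2)+E|F_2|^2\,\log Ee^\phi\ \le\ 2\|F_2\|_*^2 .
$$
Hence $E|M_HF_2|^2\lesssim\lambda\|F_2\|_*^2$, which proves (9) for $F_2$.

*The central part.* The support of $F_1$ is a compact subset of the open set $\Omega=\{r<4R\}$. On $\Omega$,
$$
\|M_H\|^2\le25\beta(k+m). \tag{10}
$$
Set
$$
\epsilon=\frac{m}{1600\,\beta^2(k+m)},\qquad a=\frac14\sqrt{m/\beta},
$$
and let $J$ be as in Lemma 1. Write $B_J(x)$ for the rows of $M_H(x)$ indexed by $J$. Where $\sigma(B_J)>0$, define
$$
B_J^+=B_J^T(B_JB_J^T)^{-1},\qquad P_J=\Pi-B_J^+B_J .
$$
Then $P_J$ projects orthogonally onto the vectors in $H$ that are perpendicular to $\nabla V_j$ for all $j\in J$. We switch this projection off where it is badly conditioned, by defining
$$
\chi_J=\min\big\{1,\ (\sigma(B_J)/a-1)_+\big\},\qquad Q_J=\chi_JP_J,\qquad \bar Q=E_JQ_J .
$$
Here $Q_J=0$ wherever $\chi_J=0$, and $Q_\emptyset=\Pi$. Each $Q_J$ is locally Lipschitz. We need two further properties of these matrices.

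First, $\bar Q$ is uniformly invertible on $H$. For $x\in\Omega$,
$$
E_J\|B_J(x)-G_{H,J}\|_{HS}^2=p\,r(x)^2\le16\epsilon\beta m .
$$
The probability that this norm exceeds $2a$ is thus at most $64\epsilon\beta^2<1/4$. Also, $\sigma(G_{H,J})\ge4a$ with probability at least $3/4$. Therefore $\chi_J(x)=1$ with probability at least $1/2$. Whenever $\chi_J>0$, we have $B_J^+B_J\preceq a^{-2}B_J^TB_J$. Since $E_J[B_J^TB_J]=p\,M_H^TM_H$, it follows from (10) that
$$
\bar Q\ \succeq\ \tfrac12\Pi-\epsilon a^{-2}M_H^TM_H\ \succeq\ \tfrac14\Pi\qquad\text{on }\Omega. \tag{11}
$$

Second, for every fixed $v\in H$ and every $J$,
$$
\|D(Q_Jv)\|_{HS}\lesssim|v|\qquad\text{almost everywhere.} \tag{12}
$$
To see this, we need consider only non-empty $J$, and points where $\sigma(B_J)\ge a$, so that $\|B_J^+\|\le1/a$. The partial derivatives of the projection are
$$
\partial_iP_J=-B_J^+(\partial_iB_J)P_J-P_J(\partial_iB_J)^T(B_J^+)^T .
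$$
The first term contributes at most $\kappa|v|/a$ to (12), because
$$
\sum_{i=1}^d|(\partial_iB_J)P_Jv|^2=k\sum_{j\in J}|\nabla^2V_j\,P_Jv|^2\le\kappa^2|v|^2 .
$$
With $y=(B_J^+)^Tv$, the second contributes at most
$$
\Big\|\sqrt k\sum_{j\in J}y_j\,\Pi\nabla^2V_j\Big\|_{HS}
\le|y|\Big(k\sum_j\|\Pi\nabla^2V_j\|_{HS}^2\Big)^{1/2}\le\frac{\kappa\sqrt m}{a}\,|v| .
$$
Finally, $\sigma(B_J(x))$ is $\kappa$-Lipschitz, so differentiating $\chi_J$ contributes at most $\kappa|v|/a$. Since $\sqrt m/a=4\sqrt\beta$, this proves (12). By averaging, the same bound holds for $\bar Q$.

Now let $\zeta=\bar Q^{-1}F_1$, with the inverse taken within $H$, and with $\zeta=0$ outside $\Omega$. Put $\xi_J=Q_J\zeta$. These fields satisfy the conditions of Lemma 1, and $E_J\xi_J=F_1$. By (11), $|\xi_J|\le|\zeta|\le4|F_1|$. Differentiating $\bar Q\zeta=F_1$ and using (11) and (12) gives
$$
\|D\zeta\|_{HS}\lesssim\|DF_1\|_{HS}+|F_1|,
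$$
and (12) then gives the same bound for $D\xi_J$. The first two terms in the expectation in (8) thus contribute at most a constant times $\|F_1\|_*^2$. For the last term, (10) gives
$$
\frac9{\epsilon k}\,|M_H\xi_J|^2\ \lesssim\ \frac{(k+m)^2}{km}\,|F_1|^2\ \le\ 2\lambda\,|F_1|^2 .
$$
This proves (9) for $F_1$. ∎

### 5.3 Most subspaces are good

**Lemma 3.** *There is a $\beta$, depending only on $L$ and $\eta$, such that with probability at least $1-\eta/2$, the good subspaces have uniform measure at least $11/12$.*

*Proof.* By Markov's inequality, it suffices to make the probability that $H$ is not good at most $\eta/24$, with $H$ and the factors both random. We show that the failure probability for each property tends to zero as $\beta\to\infty$, uniformly in $d$, $k$, and $m$.

The first property fails with probability at most $L/\beta$, by (3).

For the other two, fix $H$. We use the usual net arguments (Vershynin 2018, Chapter 4). For $\alpha\le1$, the unit sphere in $\mathbb R^l$ has an $\alpha$-net with at most $(3/\alpha)^l$ points. Also, the norm of a matrix is at most twice the maximum of its bilinear form over two $1/4$-nets. For unit vectors $y\in\mathbb R^k$ and $\theta\in H$, the variable $y\cdot G\theta$ exceeds $s$ with probability at most $e^{-s^2/(2L)}$. Hence
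$$
\Pr(\|G_H\|>2s)\le9^{k+m}e^{-s^2/(2L)}. \tag{13}
$$
The second property therefore fails with probability at most $(9e^{-\beta/(8L)})^{k+m}$.

For the third, first suppose that $m\ge3L$. Fix a non-empty $J$ with $|J|\le cm$, where $c=1/(64L\log(96\sqrt L))$. Applying (13) to these rows shows that $\|G_{H,J}\|\le8\sqrt{Lm}$, except with probability at most $e^{-m}$.

For a unit vector $y\in\mathbb R^J$, the vector $z=\sum_{j\in J}y_j\Pi g_j$ satisfies LS($L$), and $\mathbb E|z|^2\ge m$. Hence $\mathbb E|z|\ge\sqrt{m-L}\ge\frac34\sqrt m$, and
$$
\Pr\big(|z|<\tfrac12\sqrt m\big)\le e^{-m/(32L)} .
$$
Take a union bound over a $1/(32\sqrt L)$-net of such $y$, which needs at most $e^{m/(64L)}$ points. Except with probability at most $2e^{-m/(64L)}$, we obtain
$$
\sigma(G_{H,J})\ \ge\ \frac{\sqrt m}2-\frac{8\sqrt{Lm}}{32\sqrt L}\ =\ \frac{\sqrt m}4 .
$$

The random $J$ in the third property has expected size at most $m/\beta$. So for $\beta\ge16$ and $m\ge3L$, the joint probability that $\sigma(G_{H,J})^2<m/\beta$ is at most
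$$
1/(c\beta)+2e^{-m/(64L)} .
$$
For every $m$, this probability is also at most $m/\beta$, since the event requires $J$ to be non-empty. Using the first bound when $m\ge\sqrt\beta$, and the second otherwise, shows that it tends to zero uniformly in $m$. By Markov's inequality, the third property fails with at most four times this probability. ∎

### 5.4 Averaging over subspaces

Assume that the event in Lemma 3 occurs, and let $K=E_H[\,1\{H\text{ good}\}\,\Pi\,]$. For a unit vector $v$,
$$
E_H|\Pi v|^2=\frac md,\qquad E_H|\Pi v|^4=\frac{m(m+2)}{d(d+2)}\le\frac{3m^2}{d^2}.
$$
By the Cauchy–Schwarz inequality, subspaces that are not good contribute at most $m/(2d)$ to the first expectation. Hence $K\succeq(m/2d)I$.

Let $f=\delta\nabla u$, with $u$ compactly supported and twice continuously differentiable. Then $Ef=0$, and (7) and (A) give $Ef^2\ge\|\nabla u\|_*^2$. Define
$$
F_H=1\{H\text{ good}\}\ \Pi K^{-1}\nabla u ,
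$$
so that $E_HF_H=\nabla u$. For any vector $v$,
$$
E_H\big[1\{H\text{ good}\}\,|\Pi K^{-1}v|^2\big]=v\cdot K^{-1}v\le(2d/m)|v|^2 .
$$
Applying this to $\nabla u$ and to the columns of $\nabla^2u$ shows that $E_H\|F_H\|_*^2\le(2d/m)\,Ef^2$. Lemma 2 and the Cauchy–Schwarz inequality now give
$$
Ef^2=E_HE[f\,\delta F_H]\ \lesssim\ E_H\Big[\sqrt{\lambda\,\mathcal E_H(f)}\ \|F_H\|_*\Big]
\ \le\ \sqrt{\lambda\,\mathcal E(f)\,(2d/m)\,Ef^2}.
$$
Thus $\operatorname{Var}_\pi f\lesssim(d/m)\,\lambda\,\mathcal E(f)$. Both sides are continuous on $L^2(\pi)$, so by density the inequality holds for every $f$ with mean zero.

This is the upper bound in (1), with probability at least $1-\eta/2$. Combining it with Section 4 proves the theorem.

## 6 Two applications

### 6.1 Dividing the data into groups

Let $Y_1,\dots,Y_n$ be i.i.d., and let $\ell(x;y)$ be minus the log likelihood for one observation. Use a flat prior. For $k$ dividing $n$, split the observations into $k$ consecutive groups of equal size, and let $V_j(x)$ be the sum of $\ell(x;Y_i)$ over group $j$.

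**Corollary 1.** *Suppose that $\ell$ is twice continuously differentiable in $x$, with $I\preceq\nabla^2\ell\preceq\kappa I$. Suppose also that, at some fixed $x^*$, the vector $\nabla\ell(x^*;Y_1)$ has mean zero, has covariance at least $I$, and satisfies LS($L$). Then (1) holds with probability at least $1-\eta$, with $C$ depending only on $\kappa$, $L$, and $\eta$.*

*Proof.* Change to the coordinates $\sqrt n\,(x-x^*)$, which does not affect $\tau$. In these coordinates, $I/k\preceq\nabla^2V_j\preceq\kappa I/k$, so (A) holds.

Let $g_j=\sqrt k\,\nabla V_j(0)$. This is the sum of the vectors $\nabla\ell(x^*;Y_i)$ in group $j$, divided by the square root of their number. The $g_j$ are therefore independent, with mean zero and covariance at least $I$, and they satisfy LS($L$).

Strong convexity gives $|\hat x|\le|\nabla V(0)|$, and $\mathbb E|\nabla V(0)|^2\le Ld$. Using (4) and the Lipschitz bound on $M$,
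$$
\mathbb E\int\|M(x)-G\|_{HS}^2\,\pi(dx)\ \le\ \kappa^2\,\mathbb E\int|x|^2\,\pi(dx)\ \le\ 2\kappa^2(1+L)\,d .
$$
So (B) holds with $L$ replaced by $2\kappa^2(1+L)$. ∎

This covers every correctly specified location model whose noise density is proportional to $e^{-W}$, with $W$ twice continuously differentiable and $I\preceq\nabla^2W\preceq\kappa I$. The score is then a $\kappa$-Lipschitz function of the noise, so it satisfies LS($\kappa^2$). It has mean zero and covariance $\mathbb E\nabla^2W\succeq I$.

In particular, the corollary applies to a Gaussian mean. Taking $d=m=1$ and $k=n$ gives a relaxation time of order $n$, confirming Neal's estimate. In $d$ dimensions, with $m=d$, one auxiliary variable per observation gives order $n/d+d/n$, while a single auxiliary variable gives order $d$. His ranking of the two schemes is therefore reversed when $1\ll n\ll d^2$.

### 6.2 Creating factors artificially

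When there are no data to divide, suitable factors can be made by adding linear terms that cancel.

**Corollary 2.** *Let $V$ be twice continuously differentiable, with $I\preceq\nabla^2V\preceq\kappa I$. Draw $g_1,\dots,g_k$ independently from $N(0,I)$, once only, let $\bar g$ be their average, and set*
$$
V_j(x)=V(x)/k+(g_j-\bar g)\cdot x/\sqrt k .
$$
*Then $\sum_jV_j=V$, and (1) holds with probability at least $1-\eta$, with $C$ depending only on $\kappa$ and $\eta$.*

*Proof.* Condition (A) is immediate. We have $\sqrt k\,\nabla V_j-g_j=\nabla V/\sqrt k-\bar g$, and $E\nabla V=0$. The left side of the inequality in (B) therefore equals $E|\nabla V|^2+k\,\mathbb E|\bar g|^2$, which is at most $(\kappa+1)d$ by (4). ∎

With $k=m=d$, this gives a slice sampler whose spectral gap is bounded below independently of the dimension, for fixed $\kappa$ and $\eta$. Its slices are convex. Testing whether a point lies in a slice takes one evaluation of $V$ and one matrix-vector product.

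## 7 Discussion

The table shows the order of the relaxation time under the conditions of Corollary 1. The middle column assumes that $m$ divides $n$.

| Dimension of update | One auxiliary variable | $k=m$ groups | One per observation |
|---|---|---|---|
| $m=1$ | $d$ | $d$ | $dn$ |
| general $m$ | $d$ | $d/m$ | $d/n+dn/m^2$ |
| $m=d$ | $d$ | $1$ | $d/n+n/d$ |

With one auxiliary variable, enlarging the plane improves the relaxation time by at most a constant factor, because the log density remains slow to change. With univariate updates, adding auxiliary variables slows the chain in proportion to their number. A gain that grows with the dimension requires increasing $k$ and $m$ together.

These comparisons are per update. Exact sampling from a high-dimensional slice is generally expensive, so the theorem does not establish a saving in computation time. It does bear on the design of multivariate methods, such as Neal's crumb and reflective schemes. Even perfect exploration of a single-level slice leaves a relaxation time of order $d$, whereas a slice defined by about $d$ suitable factors imposes no such limit.

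The theorem also concerns relaxation rather than convergence from a remote starting point. The resulting bound on mixing time includes the logarithm of the initial $\chi^2$ divergence, which may itself be of order $d$. Finally, condition (A) requires curvature to be shared fairly evenly among the factors. It does not give dimension-free constants for regression models in which each group has far fewer observations than there are parameters, and it excludes hierarchical distributions such as Neal's funnel.
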